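# Exact Stiffness Limits of Linearly Controlled Series Elastic Actuators Coupled to Passive Linear Environments of Bounded Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity limits the stiffness rendered by a series elastic actuator (SEA) to the stiffness $K$ of its physical spring. We determine what replaces this limit when the environments are passive, linear and time-invariant (LTI), and have effective inertia at most $M$ above a frequency $\Omega$. We assume a lossless spring and load side. We allow any number of joints and any LTI controller that acts on positions and velocities and stabilizes the clamped actuator. A reciprocal closed loop is stable with all these environments if and only if its impedance, augmented by the inertia $M$, is a passive impedance times a scalar lag of at most $90^\circ$ acting above $\Omega$. For $\Omega>0$, a symmetric static stiffness $K_d$ can be stably rendered only if $0\preceq K_d\preceq g\,(K-\tfrac12(g^2-1)\Omega^2M)$ for some $g\ge1$. A finite-order controller renders it whenever both inequalities are strict. For a single joint with inertia bound $m<K/\Omega^2$, the exact limit is $m\Omega^2\big(\tfrac13+\tfrac{2K}{3m\Omega^2}\big)^{3/2}$, which exceeds $K$. For a single joint and $\Omega=0$, we also find the exact limit on dynamic stiffness over any band $[0,\omega_b]$ with $m\omega_b^2<2K$. This limit is strictly lower when the environments may contain dampers than when they may not.

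## I. Introduction

A robot in physical contact with people must remain stable although the dynamics of its partner are uncertain. Series elastic actuation is widely used for such robots, because a soft spring between the motor and the load enables accurate force control and softens impacts [1].

Coupled stability is usually secured by making the interaction port passive [2]. For SEA, this has a high price. Tosun and Patoglu found the exact passivity conditions for the standard cascaded controller, and these keep the rendered stiffness below the physical stiffness $K$ [3]. Kenanoglu and Patoglu later proved that no causal controller can passively exceed $K$ [4].

Passivity, however, protects against loads of arbitrarily large inertia, whereas a designer often knows a bound on the inertia of the limb or payload. The conclusion of [3] points to bounded-impedance methods as a route to better performance. To our knowledge, the performance available along this route has not been determined.

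In this paper, we determine it for LTI controllers and passive LTI environments of bounded effective inertia. The stiffness and damping of the environment are unrestricted. Proposition 1 gives a coupled stability condition that is necessary and sufficient for reciprocal closed loops, and hence for every single joint. Proposition 2, our main result, characterizes the renderable static stiffness matrices, up to the boundary of the set, when the spring and load side are lossless. Proposition 3 gives the exact trade-off between dynamic stiffness and bandwidth for a single joint, for bandwidths below $\sqrt{2K/m}$. The upper bounds do not depend on the architecture or order of the controller, and explicit controllers approach them.

Section II reviews earlier work and Section III describes the system. Section IV derives the stability condition and the static limit. Section V treats dynamic performance and design. Section VI discusses the results and Section VII concludes.

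## II. Related Work

Colgate and Hogan showed that an LTI one-port is stable with every passive environment exactly when it is passive, and that masses and springs suffice as test environments [2]. Vallery *et al.* [5] and Tagliamonte and Accoto [6] gave sufficient passivity conditions for cascaded SEA control. Tosun and Patoglu made these exact and showed that motor damping can destroy passivity [3]. The closest controller-independent result is the bound $K_d\le K$ of [4].

Stiffness above $K$ has been obtained passively by relying on physical dissipation, either across the spring [4] or on the load side [7], [8]. Other relaxations combine passivity with a small-gain condition [9] or impose it only on a frequency band [10].

Bounds on the environment are used in complementary stability [11] and bounded-impedance absolute stability [12]. These methods test a given controller or tune a given structure. They do not identify the best performance over all controllers.

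Our tools have classical sources. The exponential representation in Lemma 1 is of the type studied by Aronszajn and Donoghue [13]. Its sum rule, and the extremal function in Proposition 3, are relatives of Bode's phase integrals and ideal cutoff [14]. Expressing stability over a parameter interval through omitted values is familiar from gain margin optimization [15]. Ringh *et al.* showed that robustness to scalings and congruences yields phase-type multipliers [16].

This paper contributes a causal scalar factorization that is exact for bounded inertia, together with the sharp limits that follow from it. No dissipation in the spring or on the load side is needed to exceed $K$.

## III. System Description

Consider $n$ joints with dynamics

$$J\ddot\theta_m+B\dot\theta_m=\tau_m-\tau,\qquad \tau=K(\theta_m-\theta_{end}), \tag{1}$$

where $J,B,K$ are symmetric and positive definite. The output impedance $Z_{out}$ and the dynamic stiffness $S$ of the closed loop are defined by

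$$-\tau=S(s)\,\theta_{end},\qquad S=sZ_{out}. \tag{2}$$

Let $\mathbb C_+$ be the open right half-plane. For a matrix $A$, write $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2j)$. A function $Z$ is *positive real* (PR), or passive, if it is analytic in $\mathbb C_+$, real for $s>0$, and satisfies $\operatorname{Re}Z\succeq0$ in $\mathbb C_+$.

We make the following assumptions.

- The closed loop is *admissible*: $S$ is analytic in $\mathbb C_+$, continuous on its closure, real for $s>0$, and $S(s)\to K$ as $s\to+\infty$. This holds for every LTI controller that feeds back positions and velocities through proper filters and stabilizes the clamped actuator, since then $\theta_m$ does not respond to $\theta_{end}$ at infinite frequency. Delays are allowed. Unfiltered acceleration feedback is not.
- The environment has a rational PR impedance $Z_e$, which includes the load-side inertia. We write $E=sZ_e$.
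- *Coupled stability* means that $\det(S+E)\ne0$ in $\mathbb C_+$. As with passivity, roots on the imaginary axis are not excluded.

The closed loop is *reciprocal* if $S=S^T$. Every rational admissible $S$ is realized by the stable position and velocity feedback

$$\tau_m=\big[(Js^2+Bs)(I-K^{-1}S)-S\big]\theta_{end}, \tag{3}$$

as substitution in (1) shows.

Fix a symmetric $M\succ0$ and $\Omega\ge0$. The class $\mathcal E(M,\Omega)$ consists of the environments for which $Z_e(j\omega)$ is finite and

$$\operatorname{Im}Z_e(j\omega)\preceq\omega M\qquad\text{for all }\omega>\Omega. \tag{4}$$

Thus the effective inertia $\operatorname{Im}Z_e(j\omega)/\omega$ is at most $M$ above $\Omega$, and only passivity is assumed below $\Omega$. The class contains every mass-spring-damper system with mass matrix at most $M$. For $\Omega>0$, such a system may also be attached softly to an arbitrarily heavy body. For a single joint, we write $m$ for $M$.

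The class contains the *test environments*

$$E=Ms^2+k(I-xx^T)+h\,e(s)\,xx^T,\qquad e(s)\in\Big\{1,\ s,\ \frac{s^2}{s^2+\Omega^2}\Big\}, \tag{5}$$

where $x$ is a real unit vector and $k,h\ge0$. The three choices of $e$ are a spring, a damper, and a spring-mounted mass tuned to $\Omega$.

## IV. Coupled Stability Analysis

We use four standard facts.

- **(F1)** A bounded harmonic function in a half-plane is the Poisson integral of its boundary values, which exist almost everywhere (a.e.). A nonzero analytic function that is continuous up to the boundary is nonzero a.e. on the boundary [17].
- **(F2)** If $Z$ is PR, then $Z_\infty=\lim_{s\to+\infty}Z(s)/s\succeq0$ exists and $Z-Z_\infty s$ is PR [18].
- **(F3)** If $Z$ is PR and symmetric, then $sZ(s)$ is positive semidefinite and nondecreasing for $s>0$. This follows from the representation $Z=Z_\infty s+\int_{[0,\infty)}s\,(s^2+\lambda)^{-1}d\mu(\lambda)$ with $d\mu\succeq0$ [18].
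- **(F4)** For a complex symmetric $A$, the set $\{x^TAx:x\in\mathbb R^n\}$ is a convex cone [19].

For a function that has no zeros in $\mathbb C_+$ and is positive for $s>0$, $\arg$ denotes the continuous argument that vanishes for $s>0$. It is odd under conjugation, so we examine only $\omega>0$. A symmetric $Z$ is PR if and only if $x^TZx$ is PR for every real $x$.

### A. The Coupled Stability Condition

A *lag factor* is a scalar function

$$\Lambda(s)=\exp\int_0^\infty\frac{\eta(\lambda)}{\lambda+s^2}\,d\lambda, \tag{6}$$

where $0\le\eta\le\frac12$, $\eta=0$ on $(0,\Omega^2)$, and $\int\eta\,(1+\lambda)^{-1}d\lambda<\infty$. Its argument is bounded and has boundary values $-\pi\eta(\omega^2)$. It therefore adds no phase below $\Omega$ and at most $90^\circ$ of lag above $\Omega$. Also, $\Lambda\to1$ as $s\to+\infty$.

**Proposition 1.** *Consider an admissible closed loop.*

*(a) If $(Z_{out}+Ms)/\Lambda$ is PR for some lag factor $\Lambda$, then the loop is coupled stable with every environment in $\mathcal E(M,\Omega)$.*

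*(b) If the loop is coupled stable with every test environment (5), then $(Z_{out}^{sym}+Ms)/\Lambda$ is PR for some lag factor $\Lambda$, where $Z_{out}^{sym}=(Z_{out}+Z_{out}^T)/2$.*

*For a reciprocal loop, the condition in (a) is therefore necessary and sufficient.*

The proof uses two lemmas. The first converts stability into bounds on the phase.

**Lemma 1.** *Let $d$ be a scalar function, analytic in $\mathbb C_+$ and real for $s>0$, with $d(s)/s^2\to m>0$ as $s\to+\infty$. Suppose that $d+h$ has no zero in $\mathbb C_+$ for any $h\ge0$. Let $\psi(\omega)$ be the boundary value of $\arg d$ at $j\omega$, and put $\xi(\omega^2)=1-\psi(\omega)/\pi$. Then $0\le\xi\le2$, $\int\xi\,(1+\lambda)^{-1}d\lambda<\infty$, and*

$$d(s)=ms^2\exp\int_0^\infty\frac{\xi(\lambda)}{\lambda+s^2}\,d\lambda. \tag{7}$$

*Moreover:*

*(i) If $d+hs$ has no zero in $\mathbb C_+$ for any $h\ge0$, then $\xi\le\frac32$ a.e.*

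*(ii) If $d+hs^2/(s^2+\Omega^2)$ has no zero in $\mathbb C_+$ for any $h\ge0$, then $\xi\le1$ a.e. on $(0,\Omega^2)$.*

*(iii) If $d-ms^2\to K$ as $s\to+\infty$, then*

$$\int_0^\infty\xi(\lambda)\,d\lambda=K/m. \tag{8}$$

*Proof.* The function $d$ omits $(-\infty,0]$, so $|\arg d|<\pi$. Put $z=s^2$. In the upper half of the $z$-plane, the imaginary part of $\log(d/(mz))$ is bounded. Its boundary values are $0$ for $z>0$ and $-\pi\xi(\lambda)$ at $z=-\lambda$. By (F1),

$$\log\frac{d}{mz}=C+\int_0^\infty\xi(\lambda)\Big(\frac1{\lambda+z}-\frac1{\lambda+1}\Big)d\lambda$$

for a real constant $C$. The left side tends to zero as $z\to+\infty$. Monotone convergence gives $C=\int\xi\,(1+\lambda)^{-1}d\lambda$, which proves (7).

If $d+he$ has no zero for any $h\ge0$, then $d/e$ omits $(-\infty,0]$. Hence $\arg d>\arg e-\pi$. The boundary value of $\arg e$ is $\pi/2$ in case (i), and it is $\pi$ for $0<\omega<\Omega$ in case (ii). This proves both bounds.

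In case (iii), $z\log(d/(mz))\to K/m$. Monotone convergence in (7) gives (8). ∎

The second lemma shows that a lag factor transforms every environment of the class into a passive one.

**Lemma 2.** *For every environment in $\mathcal E(M,\Omega)$ and every lag factor, $Y=(Z_e-Ms)/\Lambda+Ms$ is PR.*

*Proof.* Approximate $\eta$ in $L^1(d\lambda/(1+\lambda))$ by smooth functions with values in $[0,\frac12]$ and compact support in $(\Omega^2,\infty)$. The corresponding functions $Y$ converge pointwise in $\mathbb C_+$, so it suffices to treat such $\eta$.

Then $\Lambda$ is continuous and nonzero on the closed half-plane. It is analytic and positive at $j\omega$ for $|\omega|\le\Omega$, and it equals $1+O(s^{-2})$ at infinity. The finite imaginary poles of $Z_e$ lie in $|\omega|\le\Omega$. Hence the poles of $Y$ on the imaginary axis, including infinity, are simple and have positive semidefinite residues.

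Their principal parts form a lossless PR function. Subtracting it leaves a bounded analytic function whose Hermitian part on the axis is

$$|\Lambda|^{-1}\big[\cos(\pi\eta)\operatorname{Re}Z_e+\sin(\pi\eta)\,(\omega M-\operatorname{Im}Z_e)\big].$$

This is positive semidefinite by passivity and (4). The claim follows from (F1). ∎

*Proof of Proposition 1. Sufficiency.* By (F2), $Z_1=(Z_{out}+Ms)/\Lambda-Ms$ is PR. By Lemma 2, so is

$$G=Z_1+Y=(Z_{out}+Z_e)/\Lambda.$$

Suppose that $G(s_0)x=0$ with $s_0\in\mathbb C_+$ and $x\ne0$. The analytic function $x^*Gx$ has nonnegative real part and vanishes at $s_0$, so it vanishes identically. But $\operatorname{Re}G(s)\succ0$ for large real $s$, because $S(s)\to K\succ0$. This is a contradiction. ∎

*Proof. Necessity.* Let $D=S+Ms^2$ and $d_x=x^TDx$. For the environments (5),

$$k^{1-n}\det(S+E)\to d_x+he$$

locally uniformly as $k\to\infty$. The limit is not identically zero, so by Hurwitz's theorem it has no zero in $\mathbb C_+$. Lemma 1 therefore applies to every $d_x$. Its phase satisfies $-\pi/2\le\psi_x\le\pi$ a.e., and $\psi_x\ge0$ a.e. below $\Omega$.

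We now choose one lag that serves all directions. Let $X$ be a countable dense set of real unit vectors, and define

$$\pi\eta(\omega^2)=\sup_{x\in X}\max\{0,-\psi_x(\omega)\}.$$

Up to a null set, $0\le\eta\le\frac12$ and $\eta=0$ on $(0,\Omega^2)$.

For a.e. $\omega$, all the numbers $d_x(j\omega)$ with $x\in X$ are nonzero and obey the phase bounds. By density, the cone $W=\{x^TD(j\omega)x:x\in\mathbb R^n\}$ then misses the open third quadrant. It is convex by (F4), applied to the symmetric part of $D$.

Suppose that $\psi_x-\psi_y>\pi$ for some $x,y\in X$. Then $W$ contains the sector of angles from $\psi_x$ to $\psi_y+2\pi$, whose opening is less than $\pi$. This sector contains the third quadrant, which is impossible. Consequently,

$$0\le\psi_x(\omega)+\pi\eta(\omega^2)\le\pi\qquad\text{a.e., for all }x\in X.$$

The upper inequality says that $\eta\le\xi_x$, so $\eta$ defines a lag factor $\Lambda$. The bounded harmonic function $\arg(d_x/(s\Lambda))$ has boundary values in $[-\pi/2,\pi/2]$. By (F1), $d_x/(s\Lambda)$ is PR for $x\in X$, and by continuity for every real $x$. This proves (b). ∎

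**Corollary 1.** *For a single joint, suppose that $S$ is rational and admissible and that $d=S+ms^2$ has no zero in the closed right half-plane. Coupled stability with $\mathcal E(m,\Omega)$ holds if and only if*

$$0\le\psi(\omega)\le\pi\ \ (0<\omega<\Omega),\qquad -\pi/2\le\psi(\omega)\le\pi\ \ (\omega>\Omega).$$

*Proof.* Necessity is Lemma 1. Conversely, $\arg d$ is bounded, and $\psi\to\pi$ as $\omega\to\infty$. Hence $\pi\eta=\max\{0,-\psi\}$ defines a lag factor, and $d/(s\Lambda)$ is PR by (F1). ∎

On a Bode plot of $Z_{out}+ms$, the permitted phase above $\Omega$ thus widens from $[-90^\circ,90^\circ]$ to $[-180^\circ,90^\circ]$.

### B. Static Stiffness Rendering

**Proposition 2.** *Let $\Omega>0$. Suppose that an admissible closed loop, reciprocal or not, is coupled stable with $\mathcal E(M,\Omega)$. Then the symmetric part $K_d$ of $S(0)$ satisfies*

$$0\preceq K_d\preceq g\Big(K-\frac{g^2-1}{2}\,\Omega^2M\Big)\qquad\text{for some }g\ge1. \tag{9}$$

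*Conversely, suppose that a symmetric $K_d$ satisfies both matrix inequalities in (9) strictly for some $g\ge1$. Then there is a rational, reciprocal, admissible closed loop with $S(0)=K_d$ that is coupled stable with $\mathcal E(M,\Omega)$.*

*Proof. Necessity.* Take $\Lambda$ from Proposition 1(b). By (F2) and (F3),

$$Q(s)=\frac{S^{sym}(s)+Ms^2}{\Lambda(s)}-Ms^2=\frac{S^{sym}(s)-s^2(\Lambda(s)-1)M}{\Lambda(s)}$$

is positive semidefinite and nondecreasing for $s>0$. Positivity shows that $s^2(\Lambda-1)$ stays bounded as $s\to+\infty$. Since $\Lambda-1\ge\log\Lambda$, monotone convergence gives $\sigma:=\int\eta\,d\lambda<\infty$, and then $s^2(\Lambda-1)\to\sigma$. Comparing $Q$ at zero and at infinity yields

$$0\preceq K_d/\Lambda(0)\preceq K-\sigma M.$$

Define $g\ge1$ by $\sigma=\frac12(g^2-1)\Omega^2$. Among densities $0\le\eta\le\frac12$ on $(\Omega^2,\infty)$ with integral $\sigma$, the integral of $\eta/\lambda$ is largest when $\eta=\frac12$ on $(\Omega^2,g^2\Omega^2)$. Hence

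$$\log\Lambda(0)=\int\frac{\eta(\lambda)}{\lambda}\,d\lambda\le\log g,$$

and (9) follows. ∎

*Proof. Sufficiency.* **Part I: A rational lag.** By strictness, we may assume $g>1$ and choose $\lambda_0>\Omega^2$ such that

$$K_2:=K-\sigma M-K_d/g\succ0,\qquad\text{where }\sigma=\tfrac12(g^2-1)\lambda_0.$$

For $\epsilon>0$ and an integer $N\ge1$, put $\lambda_i=\lambda_0+i\sigma/N$ for $0\le i\le2N$, so that $\lambda_{2N}=g^2\lambda_0$. Define

$$R(s)=\prod_{i=0}^{N-1}\frac{s^2+\epsilon s+\lambda_{2i+1}}{s^2+\epsilon s+\lambda_{2i}}. \tag{10}$$

All poles and zeros of $R$ lie in the open left half-plane, and $R=1+\sigma/s^2+O(s^{-3})$. The ratios $\lambda_{i+1}/\lambda_i$ decrease with $i$ and have product $g^2$, so $R(0)\ge g$.

With $A_N=\bigcup_i[\lambda_{2i},\lambda_{2i+1}]$, the phase lag of $R$ is

$$\vartheta(\omega)=\int_{A_N}\frac{\epsilon\omega\,d\lambda}{(\lambda-\omega^2)^2+\epsilon^2\omega^2}>0.$$

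For every $N$,

$$\vartheta(\omega)\le\frac{\epsilon\omega}{\lambda_0-\Omega^2}\qquad(0<\omega\le\Omega). \tag{11}$$

For fixed $\epsilon$, the curve $-\omega^2+j\epsilon\omega$ stays at a positive distance from $[-g^2\lambda_0,-\lambda_0]$. The integrand is therefore Lipschitz in $\lambda$, uniformly in $\omega$. As $N\to\infty$, $\vartheta$ converges uniformly to half of the same integral over $[\lambda_0,g^2\lambda_0]$. This limit is continuous on $[0,\infty]$ and less than $\pi/2$. Hence $\vartheta<\pi/2$ at all frequencies once $N$ is large.

**Part II: The closed loop.** Put $K_0=K_d/R(0)\succ0$ and $K_1=K-\sigma M-K_0\succeq K_2$. Define

$$D_0=Ms^2+K_0+\frac{s}{s+\Omega}K_1,\qquad S=RD_0-Ms^2. \tag{12}$$

Then $D_0/s$ is PR. The function $S$ is stable, rational and symmetric, with $S(0)=K_d$ and $S(\infty)=\sigma M+K_0+K_1=K$.

For a real unit vector $x$, let $\varphi_x(\omega)\in(0,\pi)$ be the phase of $x^TD_0(j\omega)x$. On $(0,\Omega]$,

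$$\operatorname{Im}D_0(j\omega)\succeq\frac{\omega}{2\Omega}K_2,\qquad\operatorname{Re}D_0(j\omega)\preceq K.$$

Thus $\varphi_x(\omega)\ge c\,\omega$ there, with $c>0$ independent of $x$, $\epsilon$ and $N$. Using (11), choose $\epsilon$ so that $\vartheta<\varphi_x$ on $(0,\Omega]$. Then choose $N$ as in Part I.

Let $\pi\eta(\omega^2)=\vartheta(\omega)$ for $\omega>\Omega$, and $\eta=0$ otherwise. Since $\vartheta=O(\omega^{-3})$, this defines a lag factor $\Lambda$. The argument of $R\,x^TD_0x/(s\Lambda)$ is bounded. Its boundary values are $\varphi_x-\vartheta-\pi/2$ below $\Omega$ and $\varphi_x-\pi/2$ above $\Omega$, and both lie in $(-\pi/2,\pi/2)$. By (F1), $(Z_{out}+Ms)/\Lambda$ is PR, and Proposition 1(a) applies. ∎

Maximizing (9) over $g$ gives the limit for one joint.

**Corollary 2.** *For a single joint and $\Omega>0$, the supremum of $S(0)$ over admissible loops that are coupled stable with $\mathcal E(m,\Omega)$ is*

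$$K_d^{max}=\begin{cases}K,&K\le m\Omega^2,\\[4pt] m\Omega^2\Big(\dfrac13+\dfrac{2K}{3m\Omega^2}\Big)^{3/2},&K>m\Omega^2.\end{cases} \tag{13}$$

**Remarks.**

- A stiffness $K_d\succ K$ is renderable if and only if $K\succ\Omega^2M$. Indeed, the upper bound in (9) exceeds $K$ exactly when $g>1$ and $K\succ\frac12g(g+1)\Omega^2M$.
- One value of $g$ must serve all joints, because the environment can couple them. Take $M=I$, $\Omega=1$ and $K=\operatorname{diag}(13,1)$. Alone, the first joint has the limit $27$. The second joint forces $g^2\le3$, which lowers that limit to $12\sqrt3\approx20.8$.
- The loop (12) also has no coupled root at any point of the imaginary axis where $E$ is finite. This follows from $S(0)+E(0)\succ0$, from $\operatorname{Im}(S+E)\succ0$ on $(0,\Omega]$, and from $\operatorname{Im}[(S+E)/R]\succ0$ above $\Omega$.

## V. Analysis of Rendering Performance

### A. Stiffness versus Bandwidth

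The limit (13) grows without bound as $\Omega\to0$. When the inertia bound holds at all frequencies, the relevant question is over what band a high stiffness can be maintained. For a single joint, define

$$K_b=\min_{0\le\omega\le\omega_b}|S(j\omega)-m\omega^2|.$$

A sinusoidal torque of amplitude $T$ in this band moves a load of inertia $m$ by at most $T/K_b$ in steady state. We compare three requirements, indexed by a number $\nu$.

- $\nu=1$: $Z_{out}$ is passive.
- $\nu=\frac32$: the loop is coupled stable with every mass-spring-damper system of inertia at most $m$. By Proposition 1, this is equivalent to coupled stability with $\mathcal E(m,0)$.
- $\nu=2$: the loop is coupled stable with every undamped environment $E=m's^2+k$, where $0\le m'\le m$ and $k\ge0$.

**Proposition 3.** *Let $0<m\omega_b^2<2K$. The supremum of $K_b$ over the admissible single-joint loops that meet requirement $\nu$ is*

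$$K_b^{max}=\frac{m\omega_b^2}{4}\exp\left[\nu\operatorname{arsinh}\left(\frac1\nu\Big(\frac{2K}{m\omega_b^2}-1\Big)\right)\right]. \tag{14}$$

*The supremum is the same over rational loops.*

*Proof.* Choose units with $m=\omega_b=1$, and let $d=S+s^2$ and $z=s^2$. Under requirement $\nu$, Lemma 1 gives (7) with

$$0\le\xi\le\nu,\qquad\int\xi\,d\lambda=K.$$

For $\nu=1$, this uses the fact that $d/s$ is PR.

**Part I: The extremal function.** Define $y>0$ by $2K=1+\nu\sinh y$, and let $\rho=e^{-y}$. The relation $z=(1-u)^2/(4u)$ maps the lower half of the unit disc onto the upper half-plane. Define

$$d_*(z)=\frac{\rho^{-\nu}}{4u}\Big(\frac{u+\rho}{1+\rho u}\Big)^{\nu},$$

with the branch that is positive for $z>0$, and extend it by conjugation. Since $1/u=4z+2-u$,

$$d_*=z+\tfrac12+\tfrac\nu4(\rho^{-1}-\rho)+o(1)=z+K+o(1)\qquad(z\to\infty).$$

Let $\pi\xi_*(\lambda)$ be the boundary value of $\pi-\arg d_*$ at $z=-\lambda$, and put $\lambda_*=(1+\rho)^2/(4\rho)>1$. There are three ranges.

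- For $0<\lambda<1$, we have $u=e^{-jt}$ with $0<t<\pi$. The quotient in parentheses is $e^{-j\gamma}$, where $\tan\frac\gamma2=\frac{1-\rho}{1+\rho}\tan\frac t2$, so $0<\gamma<t$. Thus $\pi\xi_*=\pi-t+\nu\gamma\in[0,\nu\pi]$. Also $|d_*|=e^{\nu y}/4$, which is the value (14).
- For $1<\lambda<\lambda_*$, we have $-1<u<-\rho$ and $\xi_*=\nu$.
- For $\lambda>\lambda_*$, we have $-\rho<u<0$ and $\xi_*=0$.

The argument of $d_*$ is bounded, so (F1) gives $|\arg d_*|<\pi$. Lemma 1 then represents $d_*$ in the form (7), with $\int\xi_*\,d\lambda=K$.

**Part II: The upper bound.** At $z=-\lambda$, (7) gives

$$\log\Big|\frac d{d_*}\Big|=\mathrm{p.v.}\!\int_0^\infty\frac{\xi(\mu)-\xi_*(\mu)}{\mu-\lambda}\,d\mu\qquad\text{a.e.}$$

Consider the positive weight $w(\lambda)=(\lambda_*-\lambda)/\big(\pi\sqrt{\lambda(1-\lambda)}\big)$ on $(0,1)$. Writing $\lambda_*-\lambda=(\mu-\lambda)+(\lambda_*-\mu)$ and using the Cauchy transform of the arcsine density gives

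$$\mathrm{p.v.}\!\int_0^1\frac{w(\lambda)}{\mu-\lambda}\,d\lambda=\begin{cases}1,&0<\mu<1,\\[2pt] 1+\dfrac{\lambda_*-\mu}{\sqrt{\mu(\mu-1)}},&\mu>1.\end{cases}$$

We have $w\in L^{3/2}$ and $\xi-\xi_*\in L^3$. The Hilbert transform is bounded on these dual spaces [17], so the order of integration may be exchanged. Since $\int(\xi-\xi_*)\,d\mu=0$,

$$\int_0^1w\log\Big|\frac d{d_*}\Big|\,d\lambda=\int_1^\infty(\xi-\xi_*)\frac{\lambda_*-\mu}{\sqrt{\mu(\mu-1)}}\,d\mu\le0.$$

The inequality holds because $\xi\le\nu=\xi_*$ on $(1,\lambda_*)$ and $\xi\ge0=\xi_*$ beyond $\lambda_*$. Hence $K_b\le e^{\nu y}/4$.

**Part III: Rational approximation.** For small $\epsilon>0$, construct $d_*$ with $K-2\epsilon$ in place of $K$, and put

$$p(s)=s^2+\epsilon+\frac{\epsilon s}{s+1}.$$

On the closed right half-plane, $\operatorname{Im}p$ has the sign of $\operatorname{Im}s$, and $p\ge\epsilon$ for real $s$. Since also $p\to\infty$ at infinity, $p$ stays at a positive distance from $[-\lambda_*,0]$. By continuity, $|d_*(p(j\omega))|$ tends to (14) uniformly on $[0,1]$ as $\epsilon\to0$.

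Divide $[0,\lambda_*]$ into $N$ equal cells. On each cell, replace $\xi_*$ by $\lceil\nu\rceil$ times the indicator of a subinterval $[a_i,b_i]$, chosen to preserve the integral. Call the result $\xi_N$, and define

$$d_N=p\exp\int\frac{\xi_N(\lambda)}{\lambda+p}\,d\lambda=p\prod_i\Big(\frac{p+b_i}{p+a_i}\Big)^{\lceil\nu\rceil}.$$

This function is rational and has no zeros or poles in the closed right half-plane. Moreover, $S=d_N-s^2$ tends to $K$, so it is admissible. As $N\to\infty$, $\log d_N-\log d_*(p)\to0$ uniformly. It remains to check requirement $\nu$.

For $\operatorname{Im}p>0$, we have $\int_0^\infty\operatorname{Im}p\,|\lambda+p|^{-2}d\lambda=\arg p$. Hence, at $s=j\omega$ with $\omega>0$,

$$(1-\lceil\nu\rceil)\arg p\le\arg d_N\le\arg p<\pi. \tag{15}$$

For $\nu=1$, (15) shows that $d_N/s$ is PR. By (F2), so is $Z_{out}$.

For $\nu=\frac32$, the same estimate gives $\arg d_*(p(j\omega))>-\pi/2$. This phase is continuous on $[0,\infty)$ and tends to $\pi$, so its infimum exceeds $-\pi/2$. Corollary 1 therefore applies to $d_N$ for large $N$.

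For $\nu=2$, (15) and $d_N(0)>0$ show that $d_N(j\omega)\notin(-\infty,0]$. Thus $S+m's^2+k$, which equals $d_N+(1-m')\omega^2+k$ at $j\omega$, has no imaginary root. Its numerator has constant degree for $0<m'\le1$, and it is stable at $(m',k)=(1,0)$. By continuity of the roots, it is stable for all $0<m'\le1$ and $k\ge0$. Hurwitz's theorem covers $m'=0$. ∎

### B. Design Guidelines

To render a given $K_d$, search over the single parameter $g$ for strict feasibility of (9). Then form $S$ from (10) and (12), choosing $\epsilon$ before $N$.

The velocity-sourced cascade of [3] can be retained. Let $C_m=P_m+I_m/s$ and $C_t=P_t+I_t/s$ be velocity and torque controllers with positive gains that stabilize the clamped actuator. The torque reference $\tau^d=-Z^d\theta_{end}$ with

$$Z^d=S+(C_mC_t)^{-1}\big[S-(Js^2+Bs+C_ms\,I)(I-K^{-1}S)\big]$$

realizes $S$. This outer filter is stable, needs at most one derivative, and satisfies $Z^d(0)=K_d$.

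A constant outer gain may give almost none of the benefit. For a rational single-joint loop, Lemma 1 forces $\operatorname{Re}Z_{out}(j\omega)\ge0$ at high frequencies, whatever the value of $m$. With $Z^d=K_d$, this requires the condition $d_6\ge0$ of [3]. For the nominal spring-rendering gains used there, that condition gives $K_d<1.002K$.

## VI. Discussion

Table I compares the limits for the spring $K=250$ Nm/rad of [3], with the illustrative values $m=0.05$ kg m² and $\Omega=\omega_b=10$ rad/s.

**Table I. Single-joint stiffness limits**

| Quantity | Requirement | Leading term for small $m$ | Limit (Nm/rad) |
|---|---|---|---|
| $K_d$ | Passivity [4] | $K$ | 250 |
| $K_d$ | $\mathcal E(m,\Omega)$ | $(2K/3)^{3/2}/(\sqrt m\,\Omega)$ | 977 |
| $K_b$ | Passivity | $K$ | 247.5 |
| $K_b$ | Masses, springs and dampers | $2(2K/3)^{3/2}/(\sqrt m\,\omega_b)$ | 1896 |
| $K_b$ | Masses and springs only | $K^2/(m\omega_b^2)$ | 12254 |

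The sum rule (8) explains these limits. The physical spring fixes the area under $\xi$, and a controller can only redistribute it. The environment class caps the height of $\xi$. A higher cap lets more of the area move to low frequencies, where it produces more stiffness.

The limit (14) increases strictly with $\nu$. Once the inertia is bounded, testing with masses and springs alone is therefore unsafe. As an example, let $m=1$ and $\beta>0$, and take

$$S=\frac{2\beta(s^2+s)+\beta^2}{(s+1)^2},\qquad S+s^2=\Big(s+\frac{\beta}{s+1}\Big)^2.$$

Here $K=2\beta$, $K_d=\beta^2$, and

$$\psi(\omega)=2\arctan\frac{\omega^3-(\beta-1)\omega}{\beta}.$$

The loop is passive exactly when $\beta\le1$. By Corollary 1, it is stable with all of $\mathcal E(1,0)$ exactly when $4(\beta-1)^3\le27\beta^2$. Thus $\beta=9$ stably renders $4.5K$ with a second-order $S$.

Since $|\psi|<\pi$, every $\beta$ meets the undamped requirement, by the argument in Part III above. Yet for $\beta=16$, the damped environment $E=s^2+2s$ gives the characteristic polynomial

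$$s^4+4s^3+37s^2+34s+256.$$

Its third Hurwitz determinant is $-220$, so adding a damper destabilizes the interaction. This is a load-side counterpart of the adverse effect of motor damping reported in [3].

The upper bounds remain valid for every larger class of environments, but the stability guarantees cover only LTI environments. A design that exceeds $K$ should not be presumed stable under impacts, dry friction or a time-varying grasp. Condition (4) bounds effective inertia, which can exceed the physical mass near a lightly damped internal resonance. Physical damping on the load side changes the model and can raise the limits [7], [8]. Finally, our designs near the limits can be lightly damped and of high order, and motor saturation is not modelled.

## VII. Conclusion

For linearly controlled SEA with a lossless spring and load side, we have determined how far an inertia bound on passive LTI environments relaxes the stiffness limit imposed by passivity. For reciprocal loops, coupled stability is equivalent to passivity of the inertia-augmented impedance up to one scalar lag. This yields the renderable static stiffness matrices for any number of joints, up to the boundary of the set. For a single joint, the same phase analysis gives an exact stiffness-bandwidth law. When the inertia bound is small and the environments may contain dampers, both single-joint limits scale as $K^{3/2}$. The corresponding limits under torque saturation or a prescribed loop delay are not addressed here.
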